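# On the Cost of Estimating Sharpest Tail Bounds for Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ independent real random variables with prescribed tail bounds, where $n$ is fixed, and a finite set $V\subset\mathbb R^n$. Let $p$ be the largest probability they can give to $V$. Harrison's shift operators find $p$ by a search through up to $2^{|V|}$ cases. We ask how close to $p$ a polynomial time method can come. For $n\ge2$ we give an upper bound for $p$ which is too large by a factor of at most $C_n\log^{n-2}(2/p)$. Our main result is that this exponent is optimal unless $\mathrm{FPT}=\mathrm W[1]$: for $n\ge3$ and $\varepsilon>0$, no polynomial time algorithm achieves the factor $O(\log^{n-2-\varepsilon}(2/p))$. Also, finding $p$ exactly is NP-hard for $n=2$, and estimating it within any constant factor is NP-hard for $n\ge3$. The main step is a gap theorem for constraint satisfaction, with an almost linear gap of the kind that Dinur and Manurangsi derived from the Exponential Time Hypothesis. Our version needs only $\mathrm{FPT}\ne\mathrm W[1]$.

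# 1. Introduction

## 1.1. Preliminaries

Logarithms have base $2$, $[L]=\{1,\dots,L\}$, and $\pi_i$ is the $i$th coordinate projection. Algorithms are deterministic and graphs are simple. If the vertices of a graph are divided into parts, a *transversal* is a set with at most one vertex in each part.

The assumption $\mathrm{FPT}\ne\mathrm W[1]$ says that cliques of size $m$ in graphs on $N$ vertices cannot be detected in time $F(m)N^{O(1)}$ for any computable $F$ [7]. We use the NP-hardness of 3-colouring and the next two results. The first is the hardness of Label Cover, with variables as parts and labels as vertices.

**Theorem 1.1.1** ([8, 9]). *Fix $\eta>0$. Given a bipartite graph with each side divided into parts, and an integer $e\ge1$, it is NP-hard to distinguish whether some transversal spans $e$ edges or every transversal spans at most $\eta e$ edges.*

**Theorem 1.1.2** ([10, 11]). *There is an integer $C_0\geq1$ with the following property. Given $B\ge r\ge2$ and $0<\gamma\le1/2$, one can list $M\le(r\log B/\gamma)^{C_0}$ strings in $\{0,1\}^B$, in time polynomial in $B$ and $1/\gamma$, such that for any $i\le r$ positions the fraction of strings vanishing at all of them is within $\gamma$ of $2^{-i}$.*

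## 1.2. Introduction to computing tail bounds

A *tail bound* is a nonincreasing, left continuous $f:[0,\infty)\to[0,1]$ with $f(0)=1$ and $f(t)\to0$. Given tail bounds $f_1,\dots,f_n$, call $X=(X_1,\dots,X_n)$ *admissible* if its components are independent and $P(|X_i|\ge t)\le f_i(t)$ for all $i$ and $t\ge0$. Write
$$p=p(V)=\sup_{X\text{ admissible}}P(X\in V).$$
The sharpest tail bound of a function $g$ at $t$ is $p(g^{-1}[t,\infty))$. Harrison described the maximizers by means of a shift operator $\mathscr S(f,G)$, which pushes mass outward on a product set $G$ as far as the tails permit.

**Theorem 1.2.1** (Harrison [1, §§4.6–4.7]). *For closed $V$, the supremum is attained by some $\mathscr S(f,G)$. For finite $V$ one may take $G=\prod_i(\pi_i(G\cap V)\cup\{0\})$, so at most $2^{|V|}$ sets $G$ need be checked.*

Our goal is to find how far this computation can be improved, even if some sharpness is given up.

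An *instance* is a finite $V\subset\mathbb Q^n$ together with the values $f_i(|v_i|)$, $v\in V$, which are assumed rational. Numbers are written in binary and $n$ is fixed. An algorithm *estimates $p$ within a factor $R(p)$* if, whenever $p>0$, it returns $U$ with
$$p\le U\le R(p)\,p .$$
Thus $U$ is a valid tail bound and $R$ measures its lack of sharpness. All our lower bounds use the single tail $f_0(t)=\min\{1,1/t\}$.

**Theorem 1.2.2** (main result).

1. *For $n\ge2$, $p$ can be estimated in polynomial time within a factor $C_n\log^{n-2}(2/p)$.*
2. *Let $n\ge3$ and $\varepsilon,C>0$. Suppose $p$ can be estimated in polynomial time within a factor $C\log^{n-2-\varepsilon}(2/p)$ when all tails equal $f_0$. Then for some $\delta>0$, cliques of any given size $m\le(\log N)^\delta$ in graphs on $N$ vertices can be detected in polynomial time. In particular, $\mathrm{FPT}=\mathrm W[1]$.*

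**Theorem 1.2.3.** *Let all tails equal $f_0$.*

1. *For $n=2$, computing $p$ exactly is NP-hard.*
2. *For $n\ge3$, estimating $p$ within any fixed constant factor is NP-hard.*

So if $\mathrm P\neq\mathrm{NP}$, no polynomial time procedure can replace Harrison's search, even in the plane. Under the same assumption, a constant factor is attainable for two variables but not for three.

Reductions of extremal probability problems to finite ones also appear in optimal uncertainty quantification [3]. NP-hardness is known for optimal bounds on the probability of a union [4]. Harrison [2] gives explicit bounds without independence. We know of no earlier complexity lower bound for $p(V)$.

The results closest to our proof concern constraint satisfaction.

**Theorem 1.2.4** (Dinur and Manurangsi [5]). *Assume the Exponential Time Hypothesis (ETH) and fix $\rho>0$. For systems with $k$ variables and a constraint on every pair, no polynomial time algorithm distinguishes satisfiable systems from those where every assignment satisfies less than a fraction $2^{(\log k)^{1/2+\rho}}/k$ of the constraints.*

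**Theorem 1.2.5** (Chen, Laekhanukit and Zheng [6]). *For fixed $0<\varepsilon<1$, it is $\mathrm W[1]$-hard, with parameter $k$, to distinguish $k$-partite graphs with a $k$-clique from those with clique number below $k^\varepsilon$.*

Neither gives our main result. The first assumes ETH, which is stronger than $\mathrm{FPT}\ne\mathrm W[1]$ and of which refutations have been announced (see [6, §1]). It also bounds only the total number of satisfied constraints, and for $n\ge4$ we need a bound in every subsystem. The second does not bound the number of satisfied constraints well enough, since a graph without large cliques can be dense.

Theorem 4.1.1 gives a gap of order $k^{1-\varepsilon}$, with a bound in every subsystem, from $\mathrm{FPT}\ne\mathrm W[1]$. Its $k$ grows with the input. Like Theorem 1.2.4, and unlike Theorem 1.2.5, it therefore concerns polynomial time only.

## 1.3. Examples of simple cases

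Let $n=3$, with all tails $f_0$.

**Example 1.** Let $V$ consist of the $L^2$ points $(2^a,2^b,2^{2L-a-b})$ with $a,b\in[L]$.

**Example 2.** Multiply each coordinate of each point of Example 1 by its own factor in $[1,2)$, chosen so that no two points agree in any coordinate.

We will see that $p$ has order $L^24^{-L}$ in the first example and $L\,4^{-L}$ in the second. A factor $\log(1/p)$ thus depends only on which coordinates coincide. The lower bound hides a clique problem in these coincidences.

# 2. Levels and selections

## 2.1. Selections

Let $V$ be finite. Points with some $f_i(|v_i|)=0$ carry no mass, so we discard them. The *level* of $x\in\pi_i(V)$ is the integer $a\ge0$ with
$$2^{-a-1}<f_i(|x|)\le2^{-a}.$$
Let $a(v)$ be the vector of levels of $v\in V$, and $|a(v)|$ the sum of its entries.

**Definition 1.** A *selection* is a set $G=G^1\times\dots\times G^n$ where each $G^i\subset\pi_i(V)$ has at most one point of each level. Its *weight* is
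$$w(G)=\sum_{v\in V\cap G}2^{-|a(v)|}.$$
Let $w^*$ be the largest weight of a selection.

**Lemma 1** (selection lemma). $4^{-n}w^*\le p\le w^*$.

*Proof.* Given $G$, let $X_i$ put mass $2^{-a-2}$ at the point of $G^i$ of level $a$, whenever there is one, and its remaining mass at $0$. Fix $t>0$. If $G^i$ has points with $|x|\ge t$, let $x$ be the one of lowest level $a$. Then
$$P(|X_i|\ge t)\le2^{-a-1}<f_i(|x|)\le f_i(t).$$
Otherwise this probability is $0$. Taking the $X_i$ independent gives an admissible $X$ with $P(X\in V)\ge4^{-n}w(G)$.

Conversely, let $X$ be admissible. The points of level $a$ in $\pi_i(V)$ have total mass at most $2^{-a}$, by the tail bound at the one nearest $0$. Independently for each $(i,a)$, select at most one of them, choosing $x$ with probability $2^aP(X_i=x)$. This random selection has
$$\mathbb E\,w(G)=\sum_{v\in V}\prod_iP(X_i=v_i)=P(X\in V).\qquad\square$$

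## 2.2. Solving examples 1 and 2

In both examples every point has $|a(v)|=2L$. In Example 1 a single selection contains $V$, so $w^*=L^24^{-L}$.

In Example 2 a selection contains at most one point of $V$ for each level of the first coordinate. The $L$ points with $a=b$ lie in one selection, so $w^*=L\,4^{-L}$. Lemma 1 gives the stated orders of $p$.

## 2.3. A tail bound in polynomial time

*Proof of Theorem 1.2.2(1).* Let $\mathcal A=\{a(v):v\in V\}$ and return
$$U=\sum_{b\in\mathcal A}2^{-|b|}.$$
A selection has at most one point with each level vector, so $p\le w^*\le U$.

Go through $\mathcal A$ in order of increasing $|a|$, and keep a vector if it differs in every coordinate from every vector kept so far. Let $K$ be the sum of $2^{-|a|}$ over the kept vectors. Choose one point of $V$ for each kept vector. These points lie in a selection, so $K\le4^np$. Also $K\ge2^{-\sigma}$, where $\sigma=\min_{a\in\mathcal A}|a|$.

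For every $\tau\ge0$,
$$\sum_{b\in\mathcal A,\ |b|\ge\tau}2^{-|b|}\le2^{-\tau/2}(1-2^{-1/2})^{-n}\le4^n2^{-\tau/2}.$$
Taking $\tau=\sigma$ gives $\sigma\le4n+2\log(1/p)$. Taking $\tau=2\sigma$ shows that vectors with $|b|\ge2\sigma$ contribute at most $4^nK$ to $U$.

Every other $b\in\mathcal A$ shares a coordinate with a kept $a$ such that $|a|\le|b|$. Given $a$, the shared coordinate and the value $|b|<2\sigma$, there are at most $(2\sigma+1)^{n-2}$ choices of $b$. Summing over $|b|\ge|a|$ gives
$$U\le\big(4^n+2n(2\sigma+1)^{n-2}\big)K\le C_n\log^{n-2}(2/p)\,p.\qquad\square$$

## 2.4. Graphs as finite sets

Let $r=n-1\ge2$. Let $\Gamma$ be a graph with parts $\Gamma_{i,a}$, where $i\in[r]$ and $a\in[L]$. Empty parts are allowed. A *crossing clique* is a clique $(\sigma_1,\dots,\sigma_r)$ with $\sigma_i\in\Gamma_{i,a_i}$ for some $a_1,\dots,a_r$. Let $\operatorname{opt}(\Gamma)$ be the largest number of crossing cliques in a transversal.

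**Lemma 2.** *In time polynomial in $L$ and the size of $\Gamma$, one can construct $V\subset\mathbb Q^n$ such that, with all tails $f_0$,*
$$4^{-n}\operatorname{opt}(\Gamma)\le2^{rL}p(V)\le\operatorname{opt}(\Gamma).$$

*Proof.* Give the vertices $\sigma\in\Gamma_{i,a}$ distinct, equally spaced rational positions $x(\sigma)\in[2^a,2^{a+1})$. These have level $a$. For each crossing clique, put in $V$ the point
$$\big(x(\sigma_1),\dots,x(\sigma_r),\,2^{rL-a_1-\dots-a_r}\big).$$
Every point has $|a(v)|=rL$. The last coordinate takes at most one value per level, so a selection may include all of its values. The first $r$ factors of a selection specify a transversal. Hence $w^*=2^{-rL}\operatorname{opt}(\Gamma)$, and Lemma 1 applies. $\square$

*Proof of Theorem 1.2.3(2).* For $n=3$, crossing cliques are edges. Apply Lemma 2 to Theorem 1.1.1 with $\eta<1/(64C)$, where $C$ is the proposed factor. For $n>3$, append zero coordinates to the points, which does not change $p$. $\square$

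# 3. Two independent random variables

Lemma 1 loses a constant factor, so exact computation needs a separate argument. We construct a set for which every nearly optimal pair of variables must use all the available scales.

*Proof of Theorem 1.2.3(1).* Take a graph on $[L]$. Put $\rho=1/16$, $\eta=\rho^L/(64L)$ and $\bar b=L+1-b$. For colours $c\in\{0,1,2\}$ let $x(a,c)=16^a(1+c\eta)$. Let $V$ consist of the points $(x(a,c),x(\bar b,c'))$ such that either

- $a=b$ and $c=c'$, or
- $a>b$, $ab$ is an edge, and $c\ne c'$.

Let $\mathcal E$ be the set of pairs $(a,b)$ occurring here. For admissible $X$ define
$$\mu_a=16^a\sum_cP(X_1=x(a,c)),\qquad \nu_b=16^{\bar b}\sum_cP(X_2=x(\bar b,c)),$$
$$\Phi=\sum_{(a,b)\in\mathcal E}\rho^{a-b}\mu_a\nu_b .$$
If the conditions on colours were ignored, $16^{L+1}P(X\in V)$ would equal $\Phi$.

The tail bounds show that
$$u_a=\sum_{a'\ge a}\rho^{a'-a}\mu_{a'},\qquad u'_b=\sum_{b'\le b}\rho^{b-b'}\nu_{b'}$$
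lie in $[0,1]$. We have $\mu_a=u_a-\rho u_{a+1}$ and $\nu_b=u'_b-\rho u'_{b-1}$, with $u_{L+1}=u'_0=0$. Substituting,
$$\Phi=\sum_au_au'_a+\sum_{a,b}e_{ab}u_au'_b,$$
where every row and column sum of $(|e_{ab}|)$ is at most $(1+\rho)^2/(1-\rho)-1<1/4$.

Let $\Phi^*\le2L$ be the value when all $u_a=u'_a=1$, and put $Y=\sum_a(2-u_a-u'_a)$. For $u,u'\in[0,1]$ we have $(2-u-u')/2\le1-uu'\le2-u-u'$. Therefore
$$\Phi^*-\Phi\ge Y/2-Y/4=Y/4.\tag{1}$$

*Case 1: the graph has a proper 3-colouring.* Take the masses corresponding to $u=u'=1$ and divide them by $1+2\eta$. Place them at the points given by the colouring, with the remaining mass at $0$. This is admissible, so
$$16^{L+1}p\ge\Phi^*(1+2\eta)^{-2}\ge\Phi^*-\rho^L/8.$$

*Case 2: it has none.* Fix an admissible $X$. For each $a$, draw a colour $c(a)$ from the law of $X_1$ conditioned on the three points $x(a,\cdot)$. Draw $c'(b)$ likewise from $X_2$ and $x(\bar b,\cdot)$. Make all draws independent, and use any colour when the conditioning event has mass zero.

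Then $16^{L+1}P(X\in V)$ is the expected value of $\Phi$ after deleting the terms whose colour condition fails. At least one term is always deleted, since otherwise $c=c'$ would be a proper colouring.

If $Y\ge1/4$, then (1) gives $\Phi\le\Phi^*-1/16$. If $Y<1/4$, all $\mu_a$ and $\nu_b$ exceed $1/2$, so every term is at least $\rho^L/4$, while $\Phi\le\Phi^*$. As $X$ was arbitrary,
$$16^{L+1}p\le\Phi^*-\rho^L/4.$$
Since $V$ and $\Phi^*$ are computable in polynomial time, the value $p$ decides 3-colourability. $\square$

# 4. Three or more independent random variables

## 4.1. Overview

By Lemma 2, we need graphs in which either some transversal is complete or every transversal is very sparse.

**Theorem 4.1.1** (gap theorem). *For every $\varepsilon>0$ there are $\delta>0$, $N_0$ and a polynomial time algorithm with the following property. Its input is a graph $\Gamma_0$ on $N\ge N_0$ vertices and an integer $2\le m\le(\log N)^\delta$. Its output is a graph $\Gamma$ with $k$ parts, where $\log N\le k\le(\log N)^{O_\varepsilon(1)}$, such that:*

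1. *if $\Gamma_0$ has an $m$-clique, some transversal of $\Gamma$ is a $k$-clique;*
2. *otherwise, every nonempty transversal $T$ spans fewer than $k^\varepsilon|T|$ edges.*

We may assume $1/\varepsilon$ is an integer greater than $1$. The parts will be indexed by the elements of a finite field, which we call *sites*. The proof has three steps.

*Step 1.* Any graph violating the bound in (2) has many vertices which remain joined by short paths after deletions.

*Step 2.* An $m$-clique is encoded as a vector polynomial whose value at each site passes a test. A polynomial which passes at enough sites yields a clique.

*Step 3.* A vertex of $\Gamma$ records one value of the polynomial and a small sketch of the whole polynomial. Sketches are compared along the paths from Step 1. This forces many of the values to come from one polynomial.

## 4.2. Implementation of step 1

The next lemma is of the same kind as results on clique subdivisions with short paths. The choice of an extremal subgraph follows Tomon [14], and the last part is dependent random choice [15].

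**Lemma 3** (linked sets). *There is $j=j(\varepsilon)$ such that the following holds for large $k$, with $\kappa=\lfloor k^{\varepsilon/10}\rfloor$. Let $H$ have $v$ vertices, $1\le v\le k$, and at least $k^\varepsilon v$ edges. Then $H$ has a set $Z$ of at least $\kappa$ vertices such that any two of them are joined by a path of length at most $j$ after any at most $\kappa$ other vertices are deleted.*

*Proof.* Put $\beta=\varepsilon/2$. Replace $H$ by a subgraph maximizing $e/v^{1+\beta}$, where $e$ and $v$ now count its edges and vertices. This maximum is at least $k^\beta$. Hence $d=e/v$ satisfies
$$v>d\ge k^\beta\ge\kappa^5.$$
By maximality every degree is at least $d$, and a set of $xv$ vertices spans at most $dvx^{1+\beta}$ edges.

Fix a vertex $z$ and a set $F$ of at most $d/2$ vertices, which may contain $z$. Let $B_i(z)$ consist of the endpoints of walks from $z$, of length between $1$ and $i$, whose vertices after the first avoid $F$. Write $x_i=|B_i(z)|/v$, so that $x_1\ge1/k$.

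Each vertex of $B_i(z)$ has at least $d/2$ neighbours in $B_{i+1}(z)\supset B_i(z)$. So $B_{i+1}(z)$ spans at least $dvx_i/4$ edges, and $x_{i+1}^{1+\beta}\ge x_i/4$. By induction,
$$x_i\ge4^{-1/\beta}k^{-(1+\beta)^{1-i}}.$$
Fix $i$ with $(1+\beta)^{1-i}\le\varepsilon/20$. For large $k$ this gives
$$|B_i(z)|>v/\kappa.\tag{2}$$

Define a graph $H'$ on the same vertices. Two vertices are adjacent in $H'$ if they remain within distance $2i$ in $H$ after any at most $\kappa$ other vertices are deleted.

We claim that $H'$ has no independent set of size $\kappa$. Suppose it has one. For each pair in it, choose a deletion set witnessing nonadjacency, and let $F$ be the union of these sets. Then $|F|\le\kappa^3/2\le d/2$. By (2), two of the $\kappa$ vertices have intersecting sets $B_i$. They are joined by a walk of length at most $2i$ whose interior avoids $F$, a contradiction.

By Turán's theorem, $H'$ has average degree at least $v/(\kappa-1)-1\ge v/\kappa$. Choose three vertices uniformly and independently, and let $Z_0$ be their common neighbourhood in $H'$. By convexity, $\mathbb E|Z_0|\ge v/\kappa^3\ge\kappa^2$. The expected number of pairs in $Z_0$ with at most $\kappa$ common neighbours in $H'$ is at most $v^2(\kappa/v)^3<1$. Remove one vertex from each such pair. For some outcome this leaves a set $Z$ of size at least $\kappa^2-1\ge\kappa$.

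Let $z,z'\in Z$ and delete at most $\kappa$ other vertices. Some common $H'$-neighbour survives, and it is still within distance $2i$ of both. So $j=4i$ works. $\square$

## 4.3. Implementation of step 2

We first fix the parameters. With $j$ from Lemma 3 and $C_0$ from Theorem 1.1.2, put
$$\delta=\frac1{10C_0(2j+3)},\qquad \ell=\lceil\log N\rceil.$$
Let $h$ be the power of two in $[\ell^{2\delta},2\ell^{2\delta})$, and let $k$ be a prime in $[\ell^{30/\varepsilon},2\ell^{30/\varepsilon}]$. Set
$$\mathbb F=\mathbb F_k,\qquad s=\lceil\ell/\log h\rceil,\qquad D=h^2,\qquad J=512D^{2j+3}.$$
For large $N$,
$$m^2\le h,\qquad 2shD\le\ell^2,\qquad jJ\le\ell,\qquad\kappa\ge\ell^3.\tag{3}$$

The encoding uses division by a vanishing polynomial, as in [12]. Coordinatewise encoding of vectors is used for parameterized problems in [13].

Identify the vertices of $\Gamma_0$ with distinct points of $[h]^s\subset\mathbb F^s$. Let $A(x,x')$ be the polynomial, of degree less than $h$ in each of its $2s$ variables, which equals $0$ at pairs of adjacent vertices and $1$ elsewhere on $[h]^{2s}$. Since $h^s\le2hN$, Lagrange interpolation evaluates $A$ in time $N^{O(1)}$.

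Choose distinct sites $z_{ab}$ for the ordered pairs $a\ne b$ in $[m]$, and let $\Omega(z)=\prod_{a\ne b}(z-z_{ab})$. Let $\mathcal P$ be the space of 5-tuples of polynomials over $\mathbb F$ of degree less than $D$. Let $\mathcal C\subset\mathcal P$ be the subspace of tuples whose first two entries $\xi,\xi'$ satisfy
$$\xi(z_{ab})=\xi'(z_{ca})\qquad\text{for all $a$ and all $b,c\ne a$.}\tag{4}$$

**Definition 2.** A vector $y=(x_i,x'_i,r_i,q_i,q'_i)_{i\in[s]}\in(\mathbb F^5)^s$ is *accepted at $z$* if
$$\prod_{c\in[h]}(x_i-c)=\Omega(z)\,r_i\qquad(i\in[s]),\tag{5}$$
$$A(x,x')=\Omega(z)\sum_{i=1}^sz^{2(i-1)D}(q_i+z^Dq'_i).\tag{6}$$

**Lemma 4** (cliques as polynomials).

1. *If $\Gamma_0$ has an $m$-clique, there is $\Psi\in\mathcal C^s$ with $\Psi(z)$ accepted at $z$ for every site $z$.*
2. *If some $\Psi\in\mathcal C^s$ has $\Psi(z)$ accepted at $z$ for more than $\ell^2$ sites $z$, then $\Gamma_0$ has an $m$-clique.*

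*Proof.* (1) Let $v_1,\dots,v_m$ be a clique. Interpolate vector polynomials $x(z),x'(z)$ of degree less than $h$ with $x(z_{ab})=v_a$ and $x'(z_{ab})=v_b$. They satisfy (4).

The left sides of (5) and (6) vanish at every $z_{ab}$, so they are divisible by $\Omega$. In (5) the quotient has degree less than $D$ and defines $r_i$. In (6) it has degree less than $2sD$. Cutting its coefficients into $2s$ blocks of length $D$ defines the $q_i$ and $q'_i$.

(2) After substituting $\Psi$, both sides of (5) and (6) have degree at most $2shD\le\ell^2$ in $z$. So these equations are polynomial identities. By (4) there are $v_1,\dots,v_m\in\mathbb F^s$ with $x(z_{ab})=v_a$ and $x'(z_{ab})=v_b$. At $z=z_{ab}$, equation (5) gives $v_a\in[h]^s$ and equation (6) gives $A(v_a,v_b)=0$. Thus the $v_a$ are pairwise adjacent vertices. $\square$

## 4.4. Implementation of step 3

Carrying agreement along many short paths, by means of sets in general position, is an idea from [5]. The comparison of values with sketches is related to the evaluation test in [6, Lemma 4.4].

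Apply Theorem 1.1.2 with $B=k\log D$, $r=2j\log D$ and $\gamma=1/J$. By the choice of $\delta$, the list has length $M\le\ell^{0.4+o(1)}$. So $M\le s<k$ for large $N$.

Divide each string into $k$ blocks of $\log D$ bits, one for each site. Let $S_z\subset[M]$ index the strings whose block at $z$ vanishes. For a set $I$ of sites write $S(I)=\bigcap_{z\in I}S_z$, with $S(\emptyset)=[M]$. Then
$$\Big|\frac{|S(I)|}M-D^{-|I|}\Big|\le\frac1J\qquad\text{whenever }|I|\le2j.\tag{7}$$
In particular $M\ge2$ and $|S_z|\le2M/D$.

**Lemma 5** (covering). *Let $i\le j$ and $1\le t\le J$. Let $I_1,\dots,I_t$ be pairwise disjoint, possibly empty, sets of at most $i$ sites each. Then at most a fraction $4D^{2i}/t$ of $[M]$ lies outside $\bigcup_aS(I_a)$.*

*Proof.* For uniform $u\in[M]$ put $\zeta_a=D^{|I_a|}\mathbf 1\{u\in S(I_a)\}-1$. Then $|\zeta_a|\le D^i$, and (7) gives $|\mathbb E\zeta_a\zeta_b|\le3D^{2i}/J$ for $a\ne b$. At an uncovered $u$ every $\zeta_a$ equals $-1$. So the uncovered fraction is at most
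$$\mathbb E\Big(\frac1t\sum_a\zeta_a\Big)^2\le D^{2i}\Big(\frac1t+\frac3J\Big)\le\frac{4D^{2i}}t.\qquad\square$$

A sketch will consist of some symbols of a Reed–Solomon encoding. Put $M'=\lfloor M/2\rfloor$ and $b=\lceil s/M'\rceil\le4s/M$. Let $Y$ be any vector space over $\mathbb F$. Pad $y\in Y^s$ with zeros, cut it into blocks $y^{(0)},\dots,y^{(M'-1)}\in Y^b$, and define
$$y[u]=\sum_iu^iy^{(i)},\qquad u\in[M]\subset\mathbb F.$$
Vandermonde matrices are invertible, so for every subspace $Y_0\subset Y$,
$$y[u]\in Y_0^b\text{ for at least $M/2$ values of }u\quad\Longrightarrow\quad y\in Y_0^s.\tag{8}$$
Encoding commutes with evaluation: $\Psi[u](z)=\Psi(z)[u]$ for $\Psi\in\mathcal P^s$.

**Definition 3** (the graph $\Gamma$). A vertex in the part of site $z$ is a pair $(y,\theta)$. Here $y\in(\mathbb F^5)^s$ is accepted at $z$, and $\theta=(\theta_u)_{u\in S_z}$ with each $\theta_u\in\mathcal C^b$. Vertices $(y,\theta)$ at $z$ and $(y',\theta')$ at $z'\ne z$ are adjacent if
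$$y[u]=\theta'_u(z)\ \ (u\in S_{z'}),\qquad y'[u]=\theta_u(z')\ \ (u\in S_z),\qquad\theta_u=\theta'_u\ \ (u\in S_z\cap S_{z'}).$$

*Proof of Theorem 4.1.1.* **Size.** A vertex at $z$ is described by at most $5s+5Db|S_z|\le45s$ field elements. Since $s\log k=O_\varepsilon(\ell)$, each part has at most $k^{45s}=N^{O_\varepsilon(1)}$ vertices. So $\Gamma$ is constructed in polynomial time, with an exponent independent of $m$.

**Proof of (1).** Take $\Psi$ from Lemma 4(1). The vertices $\big(\Psi(z),(\Psi[u])_{u\in S_z}\big)$, $z\in\mathbb F$, form a clique.

**Proof of (2).** Suppose a nonempty transversal $T$ spans at least $k^\varepsilon|T|$ edges. We will find an $m$-clique in $\Gamma_0$. Name the vertices of $T$ by their sites, and write $(y_z,\theta_z)$ for the one at $z$. Lemma 3 gives a linked set $Z\subset T$ with $|Z|\ge\ell^3$.

*Claim.* For distinct $z,w\in Z$,
$$y_z[u]=\theta_{w,u}(z)\tag{9}$$
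holds for all but at most $M/(128D^3)$ of the $u\in S_w$.

To prove this, choose $J$ paths from $z$ to $w$ inside $T$, each of length at most $j$ and each avoiding the interiors of the earlier ones. This is possible because $jJ\le\kappa$. A path consisting of a single edge may be repeated.

Suppose $u\in S_w$ also lies in $S(I)$, where $I$ is the interior of one of these paths. The first edge of that path equates $y_z[u]$ with the value at $z$ of the next vertex's $\theta_u$. Every later edge preserves $\theta_u$. So (9) holds. By Lemma 5, the remaining $u$ form a fraction at most $4D^{2j}/J=1/(128D^3)$ of $[M]$. This proves the claim.

Now choose $W\subset Z$ with $|W|=16D^2$. By Lemma 5 with $i=1$, the sets $S_w$, $w\in W$, cover at least $3M/4$ elements. Choose distinct $z_1,\dots,z_D\in Z\setminus W$, and let $\Psi\in\mathcal P^s$ be the interpolant with $\Psi(z_i)=y_{z_i}$ for all $i$.

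Fix any $z\in Z\setminus W$. There are at most $32D^3$ pairs in $\{z_1,\dots,z_D,z\}\times W$. By the claim, their exceptional sets together have at most $M/4$ elements. So for at least $M/2$ values of $u$, there is $w\in W$ with $u\in S_w$ such that (9) holds at all of $z_1,\dots,z_D,z$.

For each such $u$, the polynomials $\Psi[u]$ and $\theta_{w,u}$ have degree less than $D$ and agree at $D$ sites. They are therefore equal, and
$$\Psi[u]\in\mathcal C^b,\qquad(\Psi(z)-y_z)[u]=0.$$
Applying (8) twice gives $\Psi\in\mathcal C^s$ and $\Psi(z)=y_z$.

Thus $\Psi(z)$ is accepted at every $z\in Z\setminus W$. There are at least $\ell^3-16D^2>\ell^2$ such sites, so Lemma 4(2) gives an $m$-clique. $\square$

## 4.5. Main result for three or more variables

*Proof of Theorem 1.2.2(2).* We may assume $\varepsilon<1$. Apply Theorem 4.1.1 to $(\Gamma_0,m)$ with $\varepsilon/n$ in place of $\varepsilon$. Put $r=n-1$ and $L=\lfloor k/r\rfloor$. Keep $rL$ of the parts, label them $\Gamma_{i,a}$, and construct $V$ by Lemma 2.

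If $V$ is empty, then $\Gamma_0$ has no $m$-clique. Otherwise $\operatorname{opt}(\Gamma)\ge1$, so
$$\log(2/p)\le k+2n+1.$$
Run the assumed algorithm on $V$ to obtain $U$.

If $\Gamma_0$ has an $m$-clique, then $\operatorname{opt}(\Gamma)=L^r$, and
$$2^{rL}U\ge4^{-n}L^{n-1}.\tag{10}$$

If it has none, every nonempty subset of a transversal has a vertex with fewer than $2k^{\varepsilon/n}$ neighbours in that subset. Remove such vertices one at a time, and count each $r$-clique at its first removed vertex. This gives $\operatorname{opt}(\Gamma)\le k(2k^{\varepsilon/n})^{n-2}$. Hence
$$2^{rL}U\le C(k+2n+1)^{n-2-\varepsilon}\,k\,(2k^{\varepsilon/n})^{n-2}=O\big(k^{\,n-1-2\varepsilon/n}\big).\tag{11}$$

Since $k\ge\log N$, the bound in (11) is below the bound in (10) once $N$ exceeds a constant. So $U$ decides in polynomial time whether $\Gamma_0$ has an $m$-clique, whenever $m\le(\log N)^\delta$.

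If $m>(\log N)^\delta$, then $N<2^{m^{1/\delta}}$, and exhaustive search takes time bounded by a computable function of $m$. Together these two algorithms give $\mathrm{FPT}=\mathrm W[1]$. $\square$

## 4.6. The solution applied to other cases

**Other tails.** The sets in our lower bounds have positive coordinates, apart from appended zeros. For such sets, $p$ depends only on the order of the coordinates and on the tail values at them, because all other mass can be moved to $0$. Given any continuous tail bound $f$, replace each coordinate $x\ge1$ by $\max\{t:f(t)=1/x\}$. This leaves $p$ unchanged. So the lower bounds hold for every continuous tail, including Gaussian and exponential tails, if an instance is specified by these orders and tail values.

**Polynomials.** A finite $V$ equals $g^{-1}[0,\infty)$ for $g(x)=-\prod_{v\in V}\|x-v\|_2^2$. For fixed $n$, the coefficients of $g$ are computable in polynomial time. The lower bounds therefore apply to the sharpest bound on $P(g(X)\ge0)$ for polynomials $g$ of unrestricted degree, given by their coefficients.

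**Dependent variables.** Without independence, the largest mass of a finite $V$ is the value of a linear program. One maximizes $\sum_v\lambda_v$ over $\lambda\ge0$, subject to
$$\sum_{v:\,|v_i|\ge t}\lambda_v\le f_i(t)$$
for each $i$ and each $t\in\{0\}\cup\{|v_i|:v\in V\}$. This can be solved exactly in polynomial time, so the hardness proved here is caused by the requirement of independence.
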